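# Counting the equilibria of differentiated oligopolistic markets with concave costs via antichains of faces

Claude

*Autonomous unpublished manuscript*

**Abstract** A Nash-Cournot model with $n$ producers, finite capacities, concave quadratic costs and producer-specific prices that are affine in the total supply is considered. Each profit is strictly concave in the producer's own quantity, but no monotonicity is assumed. The maximum number of isolated equilibria is shown to equal the number of faces of the $n$-cube that are cut by a middle hyperplane, namely $1,3,13,39,141,423,\dots$ The bound is refined according to the Morse index of regular equilibria, and a single market attains all the refined bounds at once. The maximum number of stable equilibria is $\lceil n/2\rceil\binom{n}{\lfloor n/2\rfloor}$, which exceeds $2^n$ for $n\ge 7$. This maximum is also determined for any given number of producers whose marginal cost falls faster than their price. Finally, deciding whether the equilibrium is unique is shown to be coNP-complete.

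**Keywords** Oligopoly · concave costs · Ky Fan inequalities · multiple equilibria · Morse index · Sperner theory

## 1 Introduction

Economies of scale may give an oligopoly several equilibria, since a large producer has low marginal costs and therefore a reason to stay large. Most of the literature looks for conditions that exclude this phenomenon (see, for instance, Gaudet and Salant (1991); Kolstad and Mathiesen (1987)). Following Muu et al (2008), Bigi and Passacantando (2017) studied a market with concave costs and a differentiated commodity through Ky Fan inequalities. They proved the uniqueness of the equilibrium and the convergence of two descent algorithms under monotonicity conditions. The assumptions of their model do not imply these conditions, and it is natural to ask how many equilibria the model allows, and how many of them can be stable.

Some results on multiplicity are available. Amir and Lambson (2000) described equilibria in which only some of the identical firms are active when marginal cost falls faster than price. Novshek (1984) gave a procedure to find all the Cournot equilibria, and Todd (2016) analysed the multiplicity due to integer quantities with convex costs. In linear-quadratic network games without upper bounds, there is generically at most one equilibrium for each set of active players (Bramoullé et al, 2014). With capacities, the same argument gives the bound $3^n$, as each producer is idle, at capacity or in between. To the best of our knowledge, no better general bound is known for the model at hand. In contrast, maximum numbers of equilibria have been widely investigated for finite games (see, for instance, Ickstadt et al (2026); McKelvey and McLennan (1997); von Stengel (1999)).

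This paper gives exact answers by linking the market to the problem of cutting a cube with a hyperplane. Section 2 recalls the model and defines regular and stable equilibria. Section 3 provides the upper bounds. There are at most
$$N(n)=3^n-\sum_{0\le t\le n/2}\binom nt2^t-\sum_{0\le t<n/2}\binom nt2^t \tag{1}$$
isolated equilibria, and this holds for all linear-quadratic games of strategic substitutes on a box with payoffs strictly concave in the own action. The main result, Theorem 3, is specific to the market: the regular equilibria of index $j$ are at most as many as the $j$-dimensional faces of the middle slice of the $n$-cube. Section 4 shows that all these bounds are attained, even arbitrarily close to the monotone regime, and that testing uniqueness is coNP-complete.

## 2 Differentiated oligopolies and their equilibria

Each producer $i\in[n]=\{1,\dots,n\}$ selects a quantity $x_i\in[0,T_i]$. Let $C=[0,T_1]\times\dots\times[0,T_n]$, and let $X=x_1+\dots+x_n$ denote the total supply at $x$ (similarly, $X'$ is the total supply at $x'$). Producer $i$ sells at the price $m_i-d_iX$ and bears the cost $\ell_ix_i+q_ix_i^2$, so that its profit is
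$$f_i(x)=x_i(m_i-d_iX)-\ell_ix_i-q_ix_i^2 .$$
Throughout the paper, a *market* is a choice of data satisfying the assumptions of Bigi and Passacantando (2017):
$$T_i>0,\qquad q_i<0,\qquad \ell_i\ge-2q_iT_i,\qquad m_i>\ell_i,\qquad d_i>-q_i .$$
The Nash equilibria are the points $x\in C$ that solve the Ky Fan inequalities
$$\langle Px+Qy+r,\,y-x\rangle\ge0,\qquad\forall y\in C,$$
where $P=d\mathbf 1^T+\operatorname{diag}(q_i)$, $Q=\operatorname{diag}(d_i+q_i)$, $r=\ell-m$ and $\mathbf 1=(1,\dots,1)^T$.

It is convenient to set
$$a_i=\frac{m_i-\ell_i}{d_i}>0,\qquad b_i=-1-\frac{2q_i}{d_i}\in(-1,1),\qquad M=\mathbf 1\mathbf 1^T-\operatorname{diag}(b_i),$$
and $G(x)=Mx-a$, that is, $G_i(x)=X-b_ix_i-a_i$. Since $\partial f_i/\partial x_i=-d_iG_i$ and $f_i$ is strictly concave in $x_i$, a point $x\in C$ is an equilibrium if and only if every $i$ satisfies
$$G_i(x)\ge0\ \text{ if }x_i<T_i,\qquad\qquad G_i(x)\le0\ \text{ if }x_i>0. \tag{2}$$

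Conversely, any $a_i>0$, $b_i\in(-1,1)$ and $T_i>0$ come from a market with arbitrarily prescribed rates $d_i>0$. It is enough to take $q_i=-d_i(1+b_i)/2$, a large enough $\ell_i$ and $m_i=\ell_i+d_ia_i$. Therefore, markets will be specified through $(a,b,T)$, and the requirement of Bigi and Passacantando (2017) that the rates be not all equal can always be met.

Producer $i$ is called *steep* if $b_i>0$, and *flat* otherwise. The set of steep producers is denoted by $S$. Notice that $b_i>0$ means $2|q_i|>d_i$, that is, marginal cost falls faster than price. A small rate $d_i$ models a high level of differentiation, so differentiation pushes a producer towards being steep.

Conditions (2) are the optimality conditions for the maximization over $C$ of
$$\Phi(x)=\langle a,x\rangle-\langle x,Mx\rangle/2,$$
which is a weighted potential in the sense of Monderer and Shapley (1996).

**Definition 1** Let $x$ be an equilibrium and $K=K(x)=\{i:0<x_i<T_i\}$. Then $x$ is called

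- *regular* if $G_i(x)\ne0$ for all $i\notin K$ and the principal submatrix $M_{KK}$ is nonsingular or empty, in which case its *index* is the number of negative eigenvalues of $M_{KK}$;
- *stable* if it is a strict local maximizer of $\Phi$ over $C$.

By the second-order optimality conditions, a regular equilibrium is stable if and only if its index is zero. The link between stability and local maxima of the potential is exploited also in Bramoullé et al (2014).

The index has a direct meaning for the gap algorithm of Bigi and Passacantando (2017). That algorithm moves along $y_\alpha(x)-x$, where $[y_\alpha(x)]_i$ is the projection of $x_i-\omega_iG_i(x)$ onto $[0,T_i]$ and $\omega_i=d_i/(2d_i+2q_i+\alpha)>0$. At a regular equilibrium, the Jacobian of this vector field is block triangular with diagonal blocks $-\operatorname{diag}(\omega_K)M_{KK}$ and $-I$. Hence, the index is the number of its unstable directions.

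A market is called *generic* if $b_i\neq0$ for all $i$ and all its equilibria are regular.

**Lemma 1** *The following statements hold.*

a) *Let $K\subseteq[n]$ satisfy $b_i\ne0$ for all $i\in K$, and set $\delta_K=\sum_{i\in K}1/b_i-1$. Then $M_{KK}$ is singular if and only if $\delta_K=0$. It has $|K\cap S|-1$ negative eigenvalues if $\delta_K>0$, and $|K\cap S|$ if $\delta_K<0$.*

b) *A regular equilibrium is isolated, and it persists with the same index under small changes of $(a,b,T)$.*

c) *Given finitely many regular or stable equilibria of a market, there is a generic market with the same steep producers in which they correspond to distinct equilibria. The regular ones keep their index and the stable ones get index zero.*

*Proof*

a) The inertia of a symmetric matrix is the sum of the inertias of a nonsingular diagonal block and of its Schur complement (Haynsworth, 1968). The Schur complements of the two diagonal blocks of
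$$\begin{bmatrix}-\operatorname{diag}(b_K)&\mathbf 1\\ \mathbf 1^T&-1\end{bmatrix}$$
are $\delta_K$ and $M_{KK}$. Comparing the two resulting expressions for the inertia gives the claim.

b) Near a regular equilibrium, the inequalities $G_i\neq0$ force the coordinates outside $K$ to stay at their bounds. The other coordinates solve the nonsingular system $G_K=0$. Its solution depends continuously on the data, and small changes preserve the strict inequalities and the inertia of $M_{KK}$.

c) The principal minors of $M$ are nonzero polynomials in $b$. Thus, an arbitrarily small decrease of the $b_i$'s makes them all nonzero, keeps $S$ and gives $b_i\ne0$ for all $i$. For each $K$ and each choice of bounds outside $K$, the solution of $G_K=0$ is then an affine function of $a_K$. At this solution, $G_i=0$ with $i\notin K$ is a nontrivial affine equation in $a$. Moving $a$ off these finitely many hyperplanes makes the market generic.

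If the perturbation is small, the given regular equilibria persist by b). A given stable equilibrium is the unique maximizer of $\Phi$ over the intersection of $C$ with a small closed ball centred at it. The perturbed potential attains its maximum over that set in the interior of the ball, hence at an equilibrium of index zero. Taking disjoint balls keeps the equilibria distinct. $\square$

## 3 Upper bounds through antichains of faces

A *face* on $[n]$ is a pair $(A,B)$ with $A\subseteq B\subseteq[n]$, and its dimension is $|B\setminus A|$. The face of a point $x\in C$ is given by $A=\{i:x_i=T_i\}$ and $B=\{i:x_i>0\}$.

**Definition 2** A family of faces is an *antichain* if $B\not\subseteq A'$ holds for any two distinct members $(A,B)$ and $(A',B')$.

Let $h=\lfloor n/2\rfloor$. The hyperplane $X=h+1/2$ cuts exactly those faces of the unit cube that satisfy $|A|\le h<|B|$, and they form an antichain. Those of dimension $j\ge1$ correspond to the $(j-1)$-dimensional faces of the slice, and their number is
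$$L(n,j)=\binom nj\sum_{t=h-j+1}^{h}\binom{n-j}{t},$$
where binomial coefficients vanish outside their usual range. Removing from the $3^n$ faces those with $|B|\le h$ and those with $|A|>h$ shows that $L(n,1)+\dots+L(n,n)$ is the number $N(n)$ in (1). The number of cut edges is
$$E(n)=L(n,1)=n\binom{n-1}{h}=\lceil n/2\rceil\binom nh ,$$
and we set $E(0)=0$.

O'Neil (1971) proved that no hyperplane cuts more than $E(n)$ edges, applying a result of Baker (1969) to the order behind Definition 2. That order is extended to vertices in De Loera et al (2024). The version needed here covers all dimensions. It follows from the chain counting of Lubell (1966), in the spirit of Erdős (1945).

**Theorem 1** *Any antichain of faces on $[n]$, with $n\ge1$, contains*

a) *at most $E(n)$ faces of dimension $0$ or $1$;*

b) *at most $L(n,j)$ faces of dimension $j$, for any $j=2,\dots,n$.*

*In particular, it has at most $N(n)$ members.*

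*Proof* Say that $(A,B)$ lies on an ordering $\pi$ of $[n]$ if both $A$ and $B$ are initial segments of $\pi$. There are $\nu(t,j)=\binom nj\binom{n-j}t$ faces of dimension $j$ with $|A|=t$, and exactly one of them lies on any given ordering. By symmetry, each of them lies on a uniformly random ordering with probability $1/\nu(t,j)$. Hence, any family $\mathcal F$ of faces satisfies
$$|\mathcal F|=\mathbb E\sum_{(A,B)\in\mathcal F\text{ lying on }\pi}\nu(|A|,|B\setminus A|). \tag{3}$$
Moreover, two distinct members of an antichain that lie on the same ordering satisfy $|B|>|A'|$ and $|B'|>|A|$.

a) These two inequalities cannot hold for distinct faces of dimension at most $1$ on the same ordering. Thus, when $\mathcal F$ consists of the members of dimension at most $1$, the sum in (3) has at most one term. This term does not exceed $\max\{\binom nh,n\binom{n-1}h\}=E(n)$.

b) The members of dimension $j$ on a given ordering have distinct values of $|A|$, which differ pairwise by less than $j$. Thus, the sum in (3) is at most $\binom nj$ times a sum of $j$ consecutive coefficients $\binom{n-j}t$. These coefficients are unimodal and symmetric about $(n-j)/2$. The centre of the range $h-j+1\le t\le h$ is within $1/2$ of that point, so this range gives the largest sum. $\square$

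### 3.1 Isolated equilibria

The bound on the total number of equilibria relies only on the signs of the entries of $M$.

**Theorem 2** *Let $G(x)=Mx-a$, where $a\in\mathbb R^n$ and $M$ is any matrix with nonnegative entries and positive diagonal. Then,*

a) *two solutions of* (2) *with $x\le x'$ coincide;*

b) *there are at most $N(n)$ isolated solutions of* (2).

*In particular, a market has at most $N(n)$ isolated equilibria.*

*Proof*

a) If $x_i<x_i'$, then (2) gives $G_i(x)\ge0\ge G_i(x')$. This contradicts $G_i(x')-G_i(x)\ge M_{ii}(x_i'-x_i)>0$.

b) The solutions with a given face form a convex set, so distinct isolated solutions have distinct faces. If their faces satisfied $B\subseteq A'$, then $x\le x'$ would follow, contradicting a). Hence, these faces form an antichain and Theorem 1 applies. $\square$

Notice that $M$ need not be symmetric. Thus, Theorem 2 covers also general linear prices $m_i-\sum_jd_{ij}x_j$ for substitute goods, such as those in Singh and Vives (1984), provided that each profit is strictly concave in the own quantity.

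### 3.2 Regular equilibria of a given index

If all the producers are steep, Lemma 1 a) ties the index to the dimension of the face. With flat producers this link is lost, since any number of them can lie strictly between their bounds at a stable equilibrium. The remedy is to assign to each equilibrium an artificial face, whose dimension records the index while the antichain property survives.

Consider a generic market, and label the flat producers $1,\dots,w$, where $w=n-|S|$. As in Novshek (1984), the total supply is used as a parameter. For a flat producer $b_i<0$, and (2) is equivalent to $x_i=\beta_i(X)$, where
$$\beta_i(t)=\min\{T_i,\max\{0,(t-a_i)/b_i\}\}.$$
The function $H(t)=t-\sum_{i\le w}\beta_i(t)$ is continuous and strictly increasing, and every equilibrium satisfies
$$H(X)=\sum_{i\in S}x_i. \tag{4}$$

The *level* of $t$ is the number
$$\lambda(t)=|\{i\le w:\ t>a_i+b_iT_i\}|$$
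of flat producers with $\beta_i(t)<T_i$. It is nondecreasing in $t$. On any interval of constant level, each $\beta_i$ is either constant or equal to $\max\{0,(t-a_i)/b_i\}$. Hence, $H$ is concave on any such interval, and it is affine at level zero.

The *steep face* of an equilibrium $x$ is the face $(A,B)$ of the subvector $x_S$. Set $J=B\setminus A$. Since $x_i=(X-a_i)/b_i$ for $i\in J$, the steep face and $X$ determine $x$. By (4), $X$ is a zero of
$$g_{A,B}(t)=\sum_{i\in A}T_i+\sum_{i\in J}\frac{t-a_i}{b_i}-H(t),$$
which is convex on any interval of constant level. Regularity prevents $X$ from being a breakpoint of any $\beta_i$, so that
$$g_{A,B}'(X)=\delta_{K(x)}\neq0 .$$
Denote this slope by $\delta(x)$, and define the *stage* of $x$ as
$$\rho(x)=\begin{cases}2\lambda(X)-1&\text{if }\delta(x)<0\text{ and }\lambda(X)\ge1,\\ 2\lambda(X)&\text{otherwise.}\end{cases}$$
Thus, $0\le\rho(x)\le2w$ and $\lambda(X)=\lceil\rho(x)/2\rceil$.

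**Lemma 2** *Let $x\ne x'$ be equilibria of a generic market, with steep faces $(A,B)$, $(A',B')$ and stages $\rho$, $\rho'$. Statement a) holds for every equilibrium $x$.*

a) *If $\rho$ is odd, the index of $x$ is $|J|$. If $\rho$ is even, either the index is $|J|-1$, or $\rho=0$, $J=\emptyset$ and the index is zero.*

b) *If $(A,B)=(A',B')$, then $\rho\ne\rho'$.*

c) *If $B\subseteq A'$, then $\lfloor\rho/2\rfloor<\lceil\rho'/2\rceil$.*

*Proof*

a) By Lemma 1 a), the index is $|J|$ if $\delta(x)<0$ and $|J|-1$ if $\delta(x)>0$. An even stage with $\delta(x)<0$ requires $\lambda(X)=0$. In that case $K(x)=J$, and $\delta(x)<0$ forces $J=\emptyset$ because $1/b_i>1$ for any steep producer.

b) The totals differ, say $X<X'$. Suppose $\rho=\rho'$. Then, $X$ and $X'$ have the same level, and $\delta(x)$ and $\delta(x')$ have the same sign. The latter follows from the definition if $\rho\ge1$, and from $g_{A,B}$ being affine at level zero if $\rho=0$. However, $g_{A,B}$ is convex on $[X,X']$ and vanishes at both ends, so that $\delta(x)\le0\le\delta(x')$. This is impossible as both slopes are nonzero.

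c) The inclusion gives $x_S\le x'_S$. Equality would imply $X=X'$ by (4), and hence $x=x'$. Therefore, (4) yields $X<X'$, and $\lambda(X)\le\lambda(X')$ follows. The claim is immediate if $\lambda(X)<\lambda(X')$ or if $\rho$ is odd. It remains to exclude that $\lambda(X)=\lambda(X')$ and $\rho$ is even.

If the common level is zero, all the flat producers are at capacity in both equilibria. Then $x\le x'$, contradicting Theorem 2 a). Otherwise $\delta(x)>0$, and convexity gives
$$g_{A,B}(X')\ge\delta(x)(X'-X)>0 .$$
On the other hand, any $i\in J\subseteq A'$ satisfies $G_i(x')=X'-b_iT_i-a_i\le0$, that is, $(X'-a_i)/b_i\le T_i$. Together with (4), this provides the contradiction
$$g_{A,B}(X')\le\sum_{i\in B}T_i-H(X')\le\sum_{i\in S}x_i'-H(X')=0.\qquad\square$$

**Theorem 3** *Any market with $n$ producers has at most $L(n,j+1)$ regular equilibria of index $j$ for $j=0,\dots,n-1$, and none of index $n$. Moreover, it has at most $E(n)$ stable equilibria.*

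*Proof* Index $n$ is impossible since $M$ has a positive diagonal. By Lemma 1 c), it is enough to consider generic markets. Set $W_t=\{t+1,\dots,w\}$ for $t=0,\dots,w$. Assign to an equilibrium $x$ with steep face $(A,B)$ and stage $\rho$ the face
$$\Gamma(x)=\big(A\cup W_{\lceil\rho/2\rceil},\ B\cup W_{\lfloor\rho/2\rfloor}\big)$$
on $[n]$. This face determines $A$, $B$ and $\rho$, so $\Gamma$ is injective by Lemma 2 b).

If $x\ne x'$, the inclusion
$$B\cup W_{\lfloor\rho/2\rfloor}\subseteq A'\cup W_{\lceil\rho'/2\rceil}$$
would imply both $B\subseteq A'$ and $\lfloor\rho/2\rfloor\ge\lceil\rho'/2\rceil$, contradicting Lemma 2 c). Therefore, the image of $\Gamma$ is an antichain.

The dimension of $\Gamma(x)$ is $|J|+1$ if $\rho$ is odd and $|J|$ if $\rho$ is even. By Lemma 2 a), equilibria of index $j\ge1$ are mapped to faces of dimension $j+1$, and those of index zero to faces of dimension $0$ or $1$. The claims follow from Theorem 1. $\square$

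Unlike Theorem 2, this result does not extend to all symmetric nonnegative matrices. Indeed, two independent copies of the market of Corollary 1 below with $13$ producers have $E(13)^2=144\,288\,144$ stable equilibria, while $E(26)=135\,207\,800$.

### 3.3 Stable equilibria with few steep producers

By Lemma 2 b), a generic market with $k$ steep and $w$ flat producers has at most $(2w+1)3^k$ equilibria. Thus, only the steep producers contribute to the exponential growth. For stable equilibria the dependence on $k$ and $w$ can be found exactly. The case $w=0$ is covered by Theorem 3.

**Theorem 4** *A market with $k\ge0$ steep and $w\ge1$ flat producers has at most*
$$E(k+1)+(w-1)E(k)$$
*stable equilibria.*

*Proof* By Lemma 1 c), it is enough to count the equilibria of index zero of a generic market. Consider first one of the $w-1$ stages $2,4,\dots,2w-2$. By Lemma 2, the steep faces of the equilibria of index zero at that stage have dimension $1$, are distinct and form an antichain on $S$. Hence, there are at most $E(k)$ of them.

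Assign to each remaining equilibrium of index zero a face on $S\cup\{*\}$, where $*$ is a new element:
$$(A\cup\{*\},B\cup\{*\})\ \text{ if }\rho=0,\qquad (A,B\cup\{*\})\ \text{ if }\rho\text{ is odd},\qquad (A,B)\ \text{ if }\rho=2w .$$
By Lemma 2 a), these faces have dimension at most $1$, and $A=B$ whenever $\rho$ is odd. The assignment is injective. For $\rho\in\{0,2w\}$ this is Lemma 2 b). For odd $\rho$, the set $A$ determines $X$ through (4), and hence it determines $x$.

Suppose that the second set assigned to $x$ is contained in the first set assigned to some $x'\ne x$. Then $B\subseteq A'$, and looking at $*$ shows that $\rho=2w$ or $\rho'=0$. Both cases contradict Lemma 2 c). Therefore, these faces form an antichain, and there are at most $E(k+1)$ of them by Theorem 1 a). $\square$

## 4 Extremal markets

This section shows that Theorems 2, 3 and 4 are sharp. Afterwards, the problem of recognizing the markets with just one equilibrium is addressed.

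### 4.1 Markets from slices of a box

Write $T(A)=\sum_{i\in A}T_i$. Any hyperplane $X=c$ that cuts $C$ and avoids its vertices gives rise to a market whose equilibria match the faces of the slice.

**Theorem 5** *Let $0<c<T([n])$ and $0<\varepsilon<\min_iT_i$, and suppose that no sum $T(A)$ belongs to $[c,c+\varepsilon]$. Then, the market with $a_i=c$ and $b_i=\varepsilon/T_i$ has exactly one equilibrium for each face $(A,B)$ with $T(A)<c<T(B)$, and no others. This equilibrium is regular and its index is $|B\setminus A|-1$.*

*Proof* Setting $\theta=(X-c)/\varepsilon$ gives $G_i(x)=\varepsilon(\theta-x_i/T_i)$. At an equilibrium, $\theta>1$ would force $x=0$ and hence $\theta<0$. Similarly, $\theta<0$ would force $x=T$ and hence $\theta>0$. Thus, $X\in[c,c+\varepsilon]$, and $x$ is not a vertex of $C$.

Let $(A,B)$ be the face of $x$, so that $J=B\setminus A\neq\emptyset$. Then $x_i=\theta T_i$ for all $i\in J$, with $0<\theta<1$. The identity $T(A)+\theta T(J)=c+\varepsilon\theta$ yields
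$$\theta=\frac{c-T(A)}{T(J)-\varepsilon}.$$
This number lies in $(0,1)$ if and only if $T(A)<c$ and $T(B)>c+\varepsilon$. By assumption, this is equivalent to $T(A)<c<T(B)$.

Conversely, for any such face the above formulas give a point with $G_i=0$ on $J$, $G_i<0$ on $A$ and $G_i>0$ outside $B$. Since $\delta_J=T(J)/\varepsilon-1>0$, Lemma 1 a) shows that it is a regular equilibrium of index $|J|-1$. $\square$

**Corollary 1** *For any $n\ge1$ and $\varepsilon\in(0,1)$, the market with*
$$T_i=1,\qquad b_i=\varepsilon,\qquad a_i=\lfloor n/2\rfloor+(1-\varepsilon)/2$$
*has exactly $N(n)$ equilibria. All of them are regular, and $L(n,j+1)$ have index $j$ for each $j=0,\dots,n-1$. All sufficiently close markets have the same numbers of regular equilibria of each index.*

*Proof* Apply Theorem 5, and then Lemma 1 b) together with Theorem 3. $\square$

Table 1 reports the first values. In general, $3^n-N(n)$ has order $8^{n/2}/\sqrt n$, while $E(n)\sim2^n\sqrt{n/(2\pi)}$. For $n\ge7$, a market can have more stable equilibria than $C$ has vertices.

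**Table 1** Maximum numbers of regular equilibria of each index and of isolated equilibria.

| $n$ | index 0 | 1 | 2 | 3 | 4 | 5 | 6 | $N(n)$ | $3^n$ |
|---|---|---|---|---|---|---|---|---|---|
| 2 | 2 | 1 | | | | | | 3 | 9 |
| 3 | 6 | 6 | 1 | | | | | 13 | 27 |
| 4 | 12 | 18 | 8 | 1 | | | | 39 | 81 |
| 5 | 30 | 60 | 40 | 10 | 1 | | | 141 | 243 |
| 6 | 60 | 150 | 140 | 60 | 12 | 1 | | 423 | 729 |
| 7 | 140 | 420 | 490 | 280 | 84 | 14 | 1 | 1429 | 2187 |

For instance, take unit capacities and
$$d=(4,8,12),\qquad q=(-3,-6,-9),\qquad \ell=(8,16,24),\qquad m=(13,26,39).$$
The stable equilibria are the six permutations of $(1,\frac12,0)$. The permutations of $(1,\frac16,\frac16)$ and $(\frac56,\frac56,0)$ have index $1$, and $(\frac12,\frac12,\frac12)$ has index $2$. These are the vertices, the edges and the interior of the hexagonal slice of the cube.

Extremal markets occur as soon as monotonicity is lost. Theorem 4 of Bigi and Passacantando (2017) guarantees uniqueness if $\gamma+\tau/2>0$ or $\mu+\tau>0$. Here $\tau/2$, $\gamma$ and $\mu$ are the least eigenvalues of $Q$ and of the symmetric parts of $P$ and $P-Q$, respectively. In Corollary 1 with $n\ge2$ and $d_i=1$, these constants are
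$$\tau=1-\varepsilon,\qquad\gamma=-(1+\varepsilon)/2,\qquad\mu=-1,$$
so that $\gamma+\tau/2=\mu+\tau=-\varepsilon$. By continuity, an arbitrarily small violation of the two conditions allows $N(n)$ equilibria also when the rates $d_i$ are distinct.

### 4.2 Markets with flat producers

A flat producer that moves from full capacity to zero within a short range of total supplies can create a new copy of the stable equilibria of the steep ones.

**Theorem 6** *For any $k\ge0$ and $w\ge1$, there is a market with $k$ steep and $w$ flat producers that has exactly $E(k+1)+(w-1)E(k)$ stable equilibria.*

*Proof* If $k=0$, any market with all $b_i<0$ has a strongly concave potential and hence one stable equilibrium. Let $k\ge1$ and $u=\lfloor k/2\rfloor$. The formula for $E$ gives $E(k+1)=2E(k)$ if $k$ is odd, and $E(k+1)=2E(k)+\binom ku$ if $k$ is even. By Theorem 4, it is enough to exhibit $(w+1)E(k)$ stable equilibria, and $\binom ku$ more when $k$ is even.

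Set $t_0=\lceil k/2\rceil-1$ and $t_1=\dots=t_w=u$. For $s=0,\dots,w$ set
$$\theta_s=\frac{s+1}{w+2},\qquad X_s=c+\frac{\theta_s}2,\qquad\text{where }c=u+\frac{\theta_w}2 .$$
The steep producers have $T_i=1$, $b_i=1/2$ and $a_i=c$. The flat producer $s\in\{1,\dots,w\}$ has capacity
$$T_s=t_s-t_{s-1}+(\theta_s-\theta_{s-1})/2>0,$$
while $a_s$ and $b_s\in(-1,0)$ are chosen so that $X_{s-1}<a_s+b_sT_s<a_s<X_s$. With $\beta_i$ and $H$ as in Section 3.2, this gives
$$H(X_s)=X_s-\sum_{i=s+1}^wT_i=t_s+\theta_s,\qquad s=0,\dots,w.$$

Fix $s$. Let $t_s$ steep producers supply $1$, another one supply $\theta_s$ and the remaining ones supply $0$. Let each flat producer $i$ supply $\beta_i(X_s)$. The total supply is $X_s$, and $G_i=(\theta_s-x_i)/2$ for any steep producer. The flat producers are at their bounds with $G_i\ne0$. Thus, this is a regular equilibrium with $|K|=1$, and hence it is stable. There are $k\binom{k-1}{t_s}=E(k)$ such equilibria for each $s$.

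If $k$ is even, then $H(X_0)<u<H(X_1)$, so that $H(\bar X)=u$ for some $\bar X\in(X_0,X_1)$. The slope of $H$ is $1$ on both $[X_0,a_1+b_1T_1]$ and $[a_1,X_1]$. Therefore,
$$H\le u-1+(\theta_0+\theta_1)/2<u\ \text{ on the former},\qquad H\ge u+(\theta_0+\theta_1)/2>u\ \text{ on the latter},$$
which implies $a_1+b_1T_1<\bar X<a_1$. Let $u$ steep producers supply $1$, the other steep ones supply $0$, and each flat producer $i$ supply $\beta_i(\bar X)$. The total supply is $\bar X\in(c,c+1/2)$, so this is a regular equilibrium with $K=\{1\}$. This provides $\binom ku$ further stable equilibria. $\square$

### 4.3 Uniqueness of the equilibrium

Since monotonicity is only sufficient for uniqueness, one may look for an exact test. The next result rules out a polynomial one unless P = NP. The analogous fact for bimatrix games is due to Gilboa and Zemel (1989).

**Theorem 7** *Deciding whether a market with rational data, encoded in binary, has a unique equilibrium is coNP-complete, even if $q_i=-3d_i/4$ for all $i$.*

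*Proof* By (2), the set of equilibria is nonempty and it is a finite union of polytopes, one for each face $(A,B)$. The polytope is the set of $x\in C$ with $x_i=T_i$ and $G_i\le0$ on $A$, with $G_i=0$ on $B\setminus A$, and with $x_i=0$ and $G_i\ge0$ outside $B$. If there are two equilibria, two can be found among the vertices of these polytopes. They have polynomial size, so the problem is in coNP.

Given positive integers $v_1,\dots,v_n$ with sum $V$ and an integer $0<t<V$, it is NP-complete to decide whether some of the $v_i$'s add up to $t$ (Garey and Johnson, 1979). Consider producers $0,1,\dots,n$, all with $b_i=1/2$, that is, $q_i=-3d_i/4$. Set
$$T_0=\tfrac32(V-t),\qquad c=T_0+t,\qquad a_0=c-T_0/2,\qquad T_i=v_i,\quad a_i=c\quad(i\ge1).$$
Then $0<a_0<V<c$, and
$$G_0=X-c+(T_0-x_0)/2,\qquad G_i=X-c-x_i/2\quad(i\ge1).$$

Let $x$ be an equilibrium. There are three cases.

- If $X>c$, then $G_0>0$ gives $x_0=0$ and the contradiction $X\le V<c$.
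- If $X<c$, then $G_i<0$ gives $x_i=v_i$ for all $i\ge1$. Hence $G_0=V+x_0/2-a_0>0$ and $x_0=0$. The point $(0,v)$ is indeed an equilibrium.
- If $X=c$, then $x_0>0$ since $V<c$, and $G_0\le0$ gives $x_0=T_0$. Moreover, $G_i=-x_i/2$ forces $x_i\in\{0,v_i\}$ for $i\ge1$, and $x_1+\dots+x_n=t$. Conversely, any such point satisfies (2).

Therefore, the number of equilibria is one plus the number of subsets with sum $t$. The equilibrium is unique if and only if there is no such subset. $\square$

## References

- Amir R, Lambson VE (2000) On the effects of entry in Cournot markets. *Review of Economic Studies* 67(2):235–254
- Baker KA (1969) A generalization of Sperner's lemma. *Journal of Combinatorial Theory* 6(2):224–225
- Bigi G, Passacantando M (2017) Differentiated oligopolistic markets with concave cost functions via Ky Fan inequalities. Technical report, Dipartimento di Informatica, Università di Pisa
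- Bramoullé Y, Kranton R, D'Amours M (2014) Strategic interaction and networks. *American Economic Review* 104(3):898–930
- De Loera JA, Lopez-Campos G, Torres AJ (2024) On the number of vertices in hyperplane cross-sections of convex polytopes. arXiv:2412.12419
- Erdős P (1945) On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51:898–902
- Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco
- Gaudet G, Salant SW (1991) Uniqueness of Cournot equilibrium: new results from old methods. *Review of Economic Studies* 58(2):399–404
- Gilboa I, Zemel E (1989) Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior* 1(1):80–93
- Haynsworth EV (1968) Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra and its Applications* 1(1):73–81
- Ickstadt C, Theobald T, von Stengel B (2026) Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878
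- Kolstad CD, Mathiesen L (1987) Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Review of Economic Studies* 54(4):681–690
- Lubell D (1966) A short proof of Sperner's lemma. *Journal of Combinatorial Theory* 1(2):299
- McKelvey RD, McLennan A (1997) The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory* 72(2):411–425
- Monderer D, Shapley LS (1996) Potential games. *Games and Economic Behavior* 14(1):124–143
- Muu LD, Nguyen VH, Quy NV (2008) On Nash-Cournot oligopolistic market equilibrium models with concave cost functions. *Journal of Global Optimization* 41(3):351–364
- Novshek W (1984) Finding all n-firm Cournot equilibria. *International Economic Review* 25(1):61–70
- O'Neil PE (1971) Hyperplane cuts of an n-cube. *Discrete Mathematics* 1(2):193–195
- Singh N, Vives X (1984) Price and quantity competition in a differentiated duopoly. *The RAND Journal of Economics* 15(4):546–554
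- von Stengel B (1999) New maximal numbers of equilibria in bimatrix games. *Discrete & Computational Geometry* 21(4):557–568
- Todd MJ (2016) Computation, multiplicity, and comparative statics of Cournot equilibria in integers. *Mathematics of Operations Research* 41(3):1125–1134
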